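# Optimizing over the Efficient Set of a Dense Packing Problem with Random Capacities: Nearly Tight Bounds for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $Q$ of optimizing a linear function over the efficient set of a multiple objective linear program with feasible region $\{x\ge 0: Ax\le b\}$. Only $b$ is random. The matrix $A\in[0,1]^{m\times n}$ is arbitrary, provided its column means are bounded below by a positive constant. Suppose that capacities of size at most 1 receive independent Laplace noise of scale $\sigma\le 1/\ln(mn)$. We prove that, with high probability, the region has only $\exp(O(\sigma^{-2}\ln^2 n))$ extreme points, and $Q$ is solved exactly within this bound times a polynomial. This holds for any number of objectives, even if they are chosen after $b$. For independent capacities uniform on $[1,2]$ and $m\le n$, the bound is $\exp(O(n^{2/3}\ln^{4/3}n))$. Under the randomized exponential time hypothesis, both exponents are optimal up to a factor $O(\ln\ln n)$, already for two objectives fixed in advance. In the Laplace case this is proved for $\sigma=(\ln n)^{-a}$ with rational $a>1$, and for $\sigma=n^{-a}$ with rational $0<a\le 1/3$.

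**Key words.** extreme points, global optimization, multiple objective linear programming, optimization over efficient sets, smoothed analysis.

## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $C\in R^{k\times n}$, consider the multiple objective linear program (MOLP) $P$,

$$\mathrm{VMAX}\{Cx: x\in X\},\qquad X=\{x\in R^n: Ax\le b,\ x\ge 0\}. \tag{1}$$

Vector inequalities are componentwise, $e$ is a vector of ones, and $a_i$ is the $i$th row of $A$. We assume $n\ge 3$ throughout.

DEFINITION 1.1. A point $\bar x\in X$ is *efficient* if every $x\in X$ with $Cx\ge C\bar x$ satisfies $Cx=C\bar x$.

Writing $E^P$ for the set of efficient points and taking $v\in R^n$, problem $Q$ is

$$\max\{v^tx: x\in E^P\}. \tag{2}$$

Finite methods for this NP-hard problem go back to Philip (1972). They include those of Benson (1992), Ecker and Song (1994) and Sayin (2000), and the bilinear algorithm of Jorge (2005). Their general guarantees rest on the finiteness of the set of faces or extreme points of $X$, and are exponential.

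Jorge tested his algorithm on packing problems with a fixed proportion of nonzero coefficients and independently drawn capacities. It performed much better than its worst-case bound suggests. This raises a question about the problems themselves: how hard is $Q$ when the matrix is dense and the capacities are random? We answer it up to a factor $O(\ln\ln n)$ in the exponent, leaving all other data to an adversary. The time lower bound uses a standard complexity hypothesis.

Earlier probabilistic analyses concern few objectives. Spielman and Teng (2004), and most recently Bach and Huiberts (2025), bound two-dimensional projections of polyhedra whose constraint matrix is perturbed. Bach et al. (2025) use exponential noise in the right-hand side to bound the length of one simplex path. Moitra and O'Donnell (2012) count the Pareto optima of binary problems with perturbed objectives, and their bound is exponential in $k$. For a fixed number of objectives these results are polynomial at much smaller noise levels than ours, but they do not control the whole set of extreme points. A noise model analogous to ours, that of random action costs, is used for games by Attias et al. (2025).

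Our main result (Theorems 3.1 and 3.2) says that noise in $b$ alone keeps *all* feasible points of bounded $\ell_1$ norm from lying on many constraints. Its consequences for a matrix $A\in[0,1]^{m\times n}$ with column means at least $\rho$ are as follows (Corollary 4.1).

* If capacities of size at most 1 receive Laplace noise of scale $\sigma\le1/\ln(mn)$, then with high probability $X$ has $\exp(O(\ln^2n/(\rho\sigma^2)))$ feasible bases. The exponent involves neither $k$ nor $m$.
* If $b=e$, a random reduction of each capacity by at most $\delta\le 1$ leaves, with high probability, $\exp(O(\ln^2n\,\ln^2(3m)/(\rho\delta^2)))$ feasible bases.
* If $\rho$ is fixed, $m\le n$, and the capacities are independent and uniform on $[1,2]$, the bound is $\exp(O(n^{2/3}\ln^{4/3}n))$.

In each case enumeration solves $Q$ exactly for all $C$ and $v$. To our knowledge, no subexponential bound for $Q$ was known in these settings. Theorem 5.1 shows that, for fixed $\rho$, the first and third bounds are nearly optimal even when $k=2$.

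The proof uses the sampling method of Maurey (see Pisier (1981)). Althöfer (1994), Lipton et al. (2003) and Barman (2015) used this method to obtain sparse *approximate* solutions. Here it shows that the *exact* extreme points are sparse. Averaging a uniform estimate over the sample is an idea from the margin analysis of Schapire et al. (1998). The additional ingredient is a signed potential, in which the possibility of a violated constraint pays for the nearly active ones.

Section 2 collects the preliminaries and Section 3 proves the bounds on active constraints and bases. Section 4 gives the algorithm and its running time. Section 5 contains the lower bounds, and Section 6 some closing remarks.

## 2. Definitions and Preliminaries

### 2.1. BASES AND EFFICIENCY

A *basis* is a set of $m$ independent columns of $(A\ \ I)$. Equivalently, it is a pair $(S,I')$, with $S\subseteq\{1,\dots,n\}$ and $I'\subseteq\{1,\dots,m\}$ of equal size, such that the submatrix $A_{I'S}$ is nonsingular. The empty pair is allowed. The point of the basis is the vector $x$ supported in $S$ with $a_ix=b_i$ for $i\in I'$. The basis is *feasible* if this point lies in $X$. The points of feasible bases are the extreme points of $X$. Row $i$ is *active* at $x$ if $a_ix=b_i$.

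THEOREM 2.1 (Evans and Steuer (1973)). *A point of $X$ is efficient if and only if it maximizes $\lambda^tCx$ over $X$ for some $\lambda$ with strictly positive entries.*

In particular, $E^P$ is a union of faces of $X$. Efficiency of $\bar x\in X$ is tested by one linear program, since it is equivalent to $\max\{e^tCx:x\in X,\ Cx\ge C\bar x\}=e^tC\bar x$.

### 2.2. REGULAR NOISE

DEFINITION 2.1. Let $\sigma>0$ and $p\ge0$. A random variable $\xi$ is *$(\sigma,p)$-regular* if

$$\Pr(\xi\le s+\sigma)\le 3\Pr(\xi\le s)+p\qquad\text{for all } s\in R.$$

Regularity is unaffected by translation. Every random variable, including a constant, is $(\sigma,1)$-regular.

PROPOSITION 2.1.

(a) *A Laplace variable, with density $\exp(-|s|/\sigma)/(2\sigma)$, is $(\sigma,0)$-regular.*

(b) *A Gaussian variable with standard deviation $\delta$ is $(\delta/(2+\sqrt{2\ln m}),\,1/m)$-regular.*

(c) *If $Y$ is exponential with mean $\sigma=\delta/\ln(3m)$, then $-\min\{\delta,Y\}$ is $(\sigma,1/m)$-regular.*

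(d) *A variable with density at most $\phi$ is $(\sigma,\phi\sigma)$-regular for every $\sigma>0$.*

*Proof.* Let $F$ be the distribution function. In (a), $F'/F\le1/\sigma$.

In (b), rescale to a standard Gaussian and put $L=1+\sqrt{2\ln m}$. For $s\ge-L$, the usual bound on the Mills ratio gives $F'(s)/F(s)\le1+L$. For $s<-L$, we have $F(s+1)\le F(1-L)\le1/m$.

In (c), $F(s)=\min\{1,\exp(s/\sigma)\}$ for $s\ge-\delta$. For $s<-\delta$, we have $F(s+\sigma)\le\exp(1-\delta/\sigma)\le1/m$.

Part (d) is immediate. □

Running times refer to rational data. If a $(\sigma,p)$-regular $\xi$ is rounded down to $\hat\xi$ on a grid of mesh at most $\sigma/2$, then

$$\Pr(\hat\xi\le s+\sigma/2)\le\Pr(\xi\le s+\sigma)\le3\Pr(\hat\xi\le s)+p .$$

Such rounding therefore changes only the constants in our upper bounds.

## 3. Theoretical Justification

In this section $A$ is any fixed matrix with $|a_{ij}|\le1$. The entries $b_1,\dots,b_m$ are independent, and $b_i$ is $(\sigma,p_i)$-regular. Fix numbers $R>0$, $V\ge\sigma$ and $\varepsilon\in(0,1)$, and put

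$$U=\Big\{x\ge0:\ e^tx\le R,\ \ \sum_j a_{ij}^2x_j\le V\ \text{ for all } i\Big\},$$

$$q=\Big\lceil\frac{32RV}{\sigma^2}\Big\rceil,\qquad T=200\Big(q\ln(n+1)+\sum_ip_i+\ln\frac1\varepsilon\Big). \tag{3}$$

For any $z\in R^n$, feasible or not, define

$$\omega_i(z)=\exp\Big(-\frac{2(b_i-a_iz)}{\sigma}\Big),\qquad \psi(\omega)=\omega-\frac{\omega^2}{4},\qquad \Psi(z)=\sum_{i=1}^m\psi(\omega_i(z)).$$

An active row contributes $3/4$ to the potential $\Psi$. A row with large slack contributes almost nothing, and a badly violated row contributes a large negative amount. We first bound $\Psi$ at a single point.

PROPOSITION 3.1. *For every fixed $z\in R^n$, $\ \mathbb E\exp(\Psi(z)/100)\le\exp(\sum_ip_i)$.*

*Proof.* Fix $i$. Write $w=(b_i-a_iz)/\sigma$, $\psi_i=\psi(\exp(-2w))$ and $f=\Pr(w\le-2)$. Iterating Definition 2.1 gives

$$\Pr(w\le j-2)\le3^j(f+p_i),\qquad j=0,1,2,\dots$$

We always have $\psi_i\le\min\{1,\exp(-2w)\}$. Splitting into the cases $w\le0$ and $j<w\le j+1$, we get

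$$\mathbb E\max\{\psi_i,0\}\le(f+p_i)\Big(9+\sum_{j\ge0}3^{j+3}\exp(-2j)\Big)\le55(f+p_i).$$

If $w\le-2$, then $\psi_i\le\psi(54)=-675$, so $\exp(\psi_i/100)\le0.01$. In all cases $\exp(\psi_i/100)\le1+0.0101\max\{\psi_i,0\}$. Hence

$$\mathbb E\exp(\psi_i/100)\le1-0.99f+0.56(f+p_i)\le\exp(p_i).$$

Independence of the $b_i$ completes the proof. □

Let $Z$ be the set of vectors $(R/q)u$, where $u$ is a nonnegative integer vector with $e^tu\le q$. This set does not depend on $b$, and $|Z|\le(n+1)^q$.

PROPOSITION 3.2. *For every $x\in U$ there is a random point $z\in Z$ such that each of the variables $\Delta_i=a_i(z-x)/\sigma$ has mean zero and satisfies*

$$\mathbb E\exp(\theta\Delta_i)\le\exp(\theta^2/32)\qquad\text{for }|\theta|\le4.$$

*Proof.* Let $z$ be the sum of $q$ independent vectors. Each is $R/q$ times the $j$th unit vector with probability $x_j/R$, and is zero with the remaining probability. Then $\mathbb Ez=x$.

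The variable $\Delta_i$ is a sum of $q$ independent copies of $Y-\mathbb EY$, where

$$|Y|\le\frac R{q\sigma}\le\frac1{32},\qquad \mathbb EY^2=\frac{R}{q^2\sigma^2}\sum_ja_{ij}^2x_j\le\frac1{32q}.$$

Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E\exp(\theta Y)\le\exp(\theta\,\mathbb EY+\theta^2/(32q))$. Multiplying $q$ such inequalities gives the claim. □

The estimate at a single point can now be made uniform.

THEOREM 3.1. *With probability at least $1-\varepsilon$,*

$$\sum_{i=1}^m\omega_i(x)\le T\qquad\text{for every }x\in X\cap U. \tag{4}$$

*In that case no point of $X\cap U$ has more than $T$ active rows.*

*Proof.* By Proposition 3.1, Markov's inequality and a union bound, with probability at least $1-\varepsilon$ we have $\Psi(z)\le T/2$ for all $z\in Z$. Fix such a $b$.

Let $x\in X\cap U$, and draw $z$ as in Proposition 3.2. Expectations now refer only to $z$. Since $\omega_i(z)=\omega_i(x)\exp(2\Delta_i)$, Jensen's inequality gives $\mathbb E\,\omega_i(z)\ge\omega_i(x)$. Feasibility gives $\omega_i(x)\le1$, so

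$$\mathbb E\,\omega_i(z)^2\le\exp(1/2)\,\omega_i(x)^2\le2\omega_i(x).$$

Thus $\mathbb E\,\psi(\omega_i(z))\ge\omega_i(x)/2$ for every $i$. Summing over $i$ yields $\sum_i\omega_i(x)\le2\,\mathbb E\Psi(z)\le T$. Finally, each active row has $\omega_i(x)=1$. □

Inequality (4) also restricts which rows can be active together. This removes $m$ from the count of bases.

THEOREM 3.2. *If (4) holds, then at most $n^{6T}$ feasible bases have their point in $U$.*

*Proof.* Let $x\in X\cap U$ have active set $I_x$, and draw $z$ as in Proposition 3.2. Using $\theta=\pm2$ and (4),

$$\mathbb E\Big(\sum_{i=1}^m\omega_i(z)+\sum_{i\in I_x}\frac1{\omega_i(z)}\Big)\le2\exp(1/8)\,T\le3T.$$

Choose $z\in Z$ for which the expression in parentheses is at most $3T$, and put $I(z)=\{i:\omega_i(z)\ge1/(3T)\}$. Then $I_x\subseteq I(z)$ and $|I(z)|\le9T^2$.

A feasible basis $(S,I')$ with point $x$ satisfies $I'\subseteq I_x$. Therefore $|S|=|I'|\le r_0:=\lfloor\min\{T,n\}\rfloor$. Choosing first $z$, then $I'$, and then $S$, we find that the number of bases is at most

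$$|Z|\sum_{r=0}^{r_0}(9T^2n)^r\le\exp(T/200)\,(10T^2n)^{r_0}.$$

We have $T^{r_0}\le n^T$. This is clear if $T\le n$, and follows from $T^n\le n^T$ if $T>n\ge3$. The count is thus at most $(11n^3)^T\le n^{6T}$. □

## 4. The Algorithm

Theorem 3.2 makes the classical enumeration of bases efficient enough for our purposes. The version below, like the method of Jorge (2005), allows both $X$ and $Q$ to be unbounded.

### 4.1. STATEMENT OF THE ALGORITHM

**Step 0.** (Initialization) If $X=\varnothing$, stop: $Q$ is infeasible. Otherwise find a feasible basis.

**Step 1.** (Enumeration) List all feasible bases that can be reached from it through feasible bases by exchanging one column at a time.

**Step 2.** (Unboundedness test) For each listed basis, with point $x$, consider each nonbasic variable that can be increased indefinitely. Let $r$ be the resulting direction. If $v^tr>0$ and $x+r$ is efficient, stop: $Q$ is unbounded.

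**Step 3.** (Selection) Test the listed points for efficiency, and return an efficient one with the largest value of $v^tx$. If there is none, $Q$ is infeasible.

### 4.2. VALIDITY AND RUNNING TIME

PROPOSITION 4.1. *The algorithm solves $Q$. Its running time is at most one plus the number of feasible bases, multiplied by a polynomial in the input size.*

*Proof.* We first show that Step 1 finds every feasible basis $B$. The point of $B$ is the unique minimizer of the sum of the variables outside $B$, so the simplex method with Bland's rule reaches a basis of that point. Any two bases containing the support of that point are joined by exchanges that retain the support. All bases along the way are feasible.

Step 2 meets every unbounded edge of $X$. Indeed, in standard form, the columns supporting the relative interior of the edge satisfy a unique linear dependence, up to scale. Delete one whose variable vanishes at the endpoint. The remaining columns are independent and contain the support of the endpoint. Any basis extending them is feasible and generates the edge.

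If $x+r$ is efficient in Step 2, then the whole half-line is efficient by Theorem 2.1. Conversely, $E^P$ is a finite union of faces of the pointed polyhedron $X$. On each of them, $v^tx$ either attains its maximum at an extreme point or increases along an unbounded edge. This proves validity.

Each basis has at most $mn$ neighbours and requires at most $n+1$ efficiency tests. This gives the time bound. □

Combining this with Theorems 3.1 and 3.2 gives the following result.

THEOREM 4.1. *Under the assumptions of Section 3, the following holds with probability at least $1-\varepsilon$. If all extreme points of $X$ lie in $U$, then $X$ has at most $n^{6T}$ feasible bases. In that case, for every $k$, $C$ and $v$, the algorithm solves $Q$ in time $n^{6T}$ times a polynomial in the input size.*

The condition on the extreme points is easy to verify for packing problems. Any such problem with positive capacities and nonzero columns can be scaled so that $b=e$ and the largest entry of each column is 1.

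COROLLARY 4.1. *Let $A\in[0,1]^{m\times n}$ have all column means at least $\rho>0$, let $\bar b\le e$ be fixed, and let the entries of $b$ be independent. In each case below, with probability at least $1-2/n$, the region $X$ has $\exp(O(\Gamma))$ feasible bases, and $Q$ is solved for all $k$, $C$ and $v$ in time $\exp(O(\Gamma))$ times a polynomial in the input size.*

(a) *If $b_i-\bar b_i$ is Laplace with scale $\sigma\le1/\ln(mn)$, then*
$$\Gamma=\frac{\ln^2n}{\rho\sigma^2}.$$

(b) *If $b_i-\bar b_i$ is centred Gaussian with standard deviation $\delta\le(2\ln(mn))^{-1/2}$, then*
$$\Gamma=\frac{\ln^2n\,\ln(3m)}{\rho\delta^2}.$$

(c) *If $b_i-\bar b_i\in[-\delta,0]$ is distributed as in Proposition 2.1(c), with $\delta\le1$, then*
$$\Gamma=\frac{\ln^2n\,\ln^2(3m)}{\rho\delta^2}.$$

(d) *If $b_i\in[0,2]$ has density at most $\phi$, then*
$$\Gamma=\frac{(m\phi)^{2/3}\ln^{4/3}n}{\rho^{1/3}}+\frac{\ln^2n}{\rho}.$$

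*Proof.* In each case $b\le2e$ with probability at least $1-1/n$. Then every $x\in X$ satisfies

$$\rho m\,e^tx\le e^tAx\le2m,\qquad \sum_ja_{ij}^2x_j\le a_ix\le2 .$$

Apply Theorem 4.1 with $R=2/\rho$, $V=2$ and $\varepsilon=1/n$. For $\sigma\le1$, formula (3) gives $T=O(\ln n/(\rho\sigma^2)+\sum_ip_i)$. Now insert the parameters from Proposition 2.1. In (d), take $\sigma=\min\{1,(\ln n/(\rho m\phi))^{1/3}\}$. □

With a budget constraint, neither density nor nonnegativity is needed.

COROLLARY 4.2. *Let $|a_{ij}|\le1$, and let one constraint be $e^tx\le1$. Suppose the other right-hand sides are arbitrary numbers plus independent Laplace noise of scale $\sigma\le1$. Then the conclusion of Corollary 4.1 holds with $\Gamma=\sigma^{-2}\ln^2n$.*

*Proof.* Apply Theorem 4.1 with $R=V=1$, $\sum_ip_i=1$ and $\varepsilon=1/n$. □

These bounds are properties of $X$ alone, so they apply beyond problem $Q$. They bound the number of pivots of the primal simplex method on $X$ under every noncycling rule. Up to a polynomial factor, they also bound the cost of minimizing over $X$ a concave function that can be evaluated in polynomial time. The same holds for a disjoint bilinear program with $X$ as one of its two polyhedra, which requires one linear program per extreme point of $X$.

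### 4.3. AN EXAMPLE

Let $m=n$, $A=(ee^t+I)/2$ and $b=e$. For each $S\subseteq\{1,\dots,n\}$, the vector equal to $2/(|S|+1)$ on $S$ and to zero elsewhere is an extreme point. Thus there are at least $2^n$ extreme points.

Here $\rho>1/2$. By Corollary 4.1(c), reducing each capacity at random by at most one per cent leaves $\exp(O(\ln^4n))$ extreme points with high probability.

For $A=I$, on the other hand, there are $2^n$ extreme points for every positive $b$. Some dependence on $\rho$ is therefore necessary.

## 5. Lower Bounds

We now show that Corollary 4.1(a) and (d) leave little room for improvement. We first construct a hard bicriteria problem with few equations, and then protect it against the noise.

The first step belongs to the line of exponential parametric examples of Murty (1980) and Amenta and Ziegler (1999). Disser and Skutella (2019) encoded an NP-hard problem along such a path. Sugishita and Carvalho (2025) extracted many binary choices from one parameter of a bilevel program. We need two further properties: each equation must carry on the order of $\ln n$ choices, and the answer must be insensitive to the right-hand side.

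### 5.1. A BICRITERIA PROBLEM WITH FEW EQUATIONS

An instance of SUBSET SUM asks whether some subset of a list of nonnegative integers has a given sum $B$.

PROPOSITION 5.1. *Let $\ell,g\ge1$ and $d\ge12\ell+1$ be integers, and let $\tau\in(0,1]$ be rational. From a SUBSET SUM instance with at most $\ell g$ items one can construct a matrix $D\ge0$ with $d$ rows and $O(d2^g)$ columns, two linear objectives, and a marked column $\alpha^*$. The construction takes time polynomial in $d$, $2^g$ and the input size. Each column of $D$ has at most four nonzero entries, and their sum lies in $[1,4/3]$. For every $\beta\ge\tau e$ with $e^t\beta\le1$, the bicriteria problem over*

$$W(\beta)=\{w\ge0:Dw=\beta\}$$

(i) *has at least $2^{\ell g}$ efficient extreme points, and*

(ii) *has an efficient point with $w_{\alpha^*}>0$ if and only if the instance is solvable.*

*Proof.* Add zero items if necessary and split the items into $\ell$ blocks of size $g$. Put $N=2^g$, and let $S_{j0},\dots,S_{j,N-1}$ be the subset sums of block $j$.

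*Encoding by one parameter.* Let $f$ be the piecewise linear function on $[0,1]$ that interpolates $f(i/N)=0$ for even $i$ and $f(i/N)=1$ for odd $i$. Put $\theta=1/(2N^\ell)$. Let $\varphi_j$ be a continuous piecewise linear function with $O(N)$ pieces that equals $S_{ji}$ on $[i/N+\theta,(i+1)/N-\theta]$. For $\lambda\in[0,1]$, define

$$y_0=\lambda,\quad z_0=0,\qquad y_j=f(y_{j-1}),\quad z_j=z_{j-1}+\varphi_j(y_{j-1})\qquad(1\le j\le\ell).$$

The function $f$ maps each of its $N$ intervals bijectively onto $[0,1]$. Hence the solutions $\lambda$ of $y_\ell=1/2$ correspond bijectively to the sequences $(i_1,\dots,i_\ell)\in\{0,\dots,N-1\}^\ell$, through the conditions $y_{j-1}\in(i_j/N,(i_j+1)/N)$. All these solutions lie in $(0,1)$.

For such a solution, backward induction shows that $y_j$ is an odd multiple of $1/(2N^{\ell-j})$. Therefore $y_{j-1}$ is at distance at least $\theta$ from every multiple of $1/N$, and $z_\ell=\sum_jS_{ji_j}$. It follows that the instance is solvable if and only if, for some $\lambda\in(0,1)$, the term $0$ attains the maximum in

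$$\max\{0,\ y_\ell-\tfrac12,\ \tfrac12-y_\ell,\ z_\ell-B,\ B-z_\ell\}. \tag{5}$$

*A recursion of maxima.* Separate the positive and negative changes of slope to write each of $f$ and $\varphi_j$ as a difference of two convex piecewise linear functions with no new breakpoints. Block $j$ then takes six steps: the four convex parts, $y_j$ and $z_j$. Each step is a maximum of $O(N)$ affine expressions in $\lambda$ and at most three earlier values.

Follow each of these steps by a step that computes its negative. Earlier values can then always be used with nonpositive coefficients. Append (5), and add steps equal to zero until there are $d$ in total. The computation now has the form

$$u_j(\lambda)=\max_{\alpha\in J_j}\Big(\gamma_\alpha(\lambda)-\sum_{i<j}D_{i\alpha}u_i(\lambda)\Big),\qquad j=1,\dots,d. \tag{6}$$

Here the index sets $J_j$ are disjoint, each $\gamma_\alpha$ is affine, $D_{i\alpha}\ge0$, and each sum has at most three nonzero terms. Let $\alpha^*$ index the term $0$ of (5).

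Replacing $u_j$ by $\eta^ju_j$, for $\eta>0$, preserves the maximizing indices and multiplies $D_{i\alpha}$ by $\eta^{j-i}$. A rational $\eta$ of polynomial size therefore lets us assume $D_{i\alpha}\le\tau/10$ in (6).

For $\alpha\in J_j$, complete the column by setting $D_{j\alpha}=1$ and $D_{i\alpha}=0$ for $i>j$. The two objectives are $\gamma(0)^tw$ and $\gamma(1)^tw$. Their positive weighted sums are, up to scale, the functions $\gamma(\lambda)^tw$ with $\lambda\in(0,1)$.

*The efficient points.* Any choice of one column from each $J_j$ gives a triangular basis. Since $e^t\beta\le1$, back substitution shows that its $j$th variable lies in $[\beta_j-\tau/10,\ \beta_j]$. All these bases are thus feasible and nondegenerate, and they give distinct extreme points.

By (6), $u(\lambda)^tD\ge\gamma(\lambda)^t$, with equality exactly on the maximizing columns. Choosing one maximizing column from each $J_j$ shows, by complementary slackness, that $u(\lambda)$ is dual optimal. The maximizers of $\gamma(\lambda)^tw$ are therefore the points of $W(\beta)$ supported on maximizing columns. Theorem 2.1 now gives (ii).

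For each of the $N^\ell$ solutions of $y_\ell=1/2$, the maximizing pieces of the two convex parts of $f$ determine the affine piece of $f$ at $y_{j-1}$. They thus determine $i_j$. Different solutions give different bases, which proves (i). □

### 5.2. ABSORBING THE NOISE

We consider right-hand sides satisfying

$$b_i=1+\xi_i,\quad \xi_i \text{ i.i.d. with density at most } 1/\sigma,\quad \mathbb E\exp\big(|\xi_i|/(2\sigma)\big)\le2. \tag{7}$$

Laplace noise of scale $\sigma$ is an example. Put

$$\Lambda=\frac{\ln^2n}{\sigma^2\ln\ln n}.$$

PROPOSITION 5.2. *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large and $n^{-1/3}\le\sigma\le1/\ln n$. From a SUBSET SUM instance with at most $c\Lambda$ items one can construct, in time polynomial in $n$ and the size of the instance, rational data*

$$A\in[1/4,1]^{m\times n}\ \text{ with } m\le\sigma^{-2}\ln n,\qquad C\in R^{2\times n},\qquad v\in R^n,$$

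*none of which depends on $b$. Under (7), with probability at least $0.9$, problem $P$ has at least $2^{c\Lambda}$ efficient extreme points, and the optimal value of $Q$ is positive if and only if the instance is solvable. The same holds if $b$ is rounded down to $n$ binary places.*

*Proof.* Let $c_0\in(0,1)$ be a small absolute constant, fixed below. Put $g=\lfloor(\log_2n)/30\rfloor$, and choose a power of two $h$ with

$$c_0/4\le h\sigma^2\ln(2g)\le c_0 .$$

For large $n$ we have $h\ge\ln(2g)$. Set $d=gh$, $\ell=\lfloor(d-1)/12\rfloor$ and $\tau=n^{-2}$. Then $\ell g\ge c\Lambda$ for a suitable $c$. Take $D$, $\gamma$ and $\alpha^*$ from Proposition 5.1.

*The matrix.* There are $m=d+1$ rows, indexed by $0$ and by the pairs $(i,l)$ with $1\le i\le h$ and $1\le l\le g$. Let $H$ be the Sylvester–Hadamard matrix of order $h$.

For $1\le r\le h$ and nonzero $s\in\{-1,0,1\}^g$, define a *generator* $G^{rs}\in R^m$ by

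$$G^{rs}_0=\tfrac12,\qquad G^{rs}_{il}=\tfrac12+\tfrac14H_{ir}s_l .$$

Its *colour* is $(r-1)g+|s|\in\{1,\dots,d\}$, where $|s|$ is the number of nonzero entries of $s$.

For each column $\alpha$ of $D$, and each choice of a generator $G^{(j)}$ of colour $j$ for every $j$ with $D_{j\alpha}>0$, give $A$ the column

$$\sum_jD_{j\alpha}G^{(j)} .$$

We say that this column has *type* $\alpha$. Its entries lie in $[1/4,1]$. The number of these columns is $O(d\,2^g3^{4g})=O(n^{11/12}\ln n)$, which is less than $n$ for large $n$. Fill the remaining columns with copies of $e/2$.

For $x\ge0$, let $x_0$ be the total weight on these copies. Let $L_{rs}(x)\ge0$ be the total coefficient of $G^{rs}$ obtained by expanding the other columns. Then

$$Ax=\tfrac12x_0e+\sum_{r,s}L_{rs}(x)G^{rs}.$$

Since $H^tH=hI$, the equation $Ax=b$ is equivalent to

$$x_0+\sum_{r,s}L_{rs}(x)=2b_0,\qquad \sum_sL_{rs}(x)\,s=\zeta_r\quad(1\le r\le h), \tag{8}$$

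where $\zeta_r\in R^g$ has entries

$$\zeta_{rl}=\frac4h\sum_iH_{ir}(b_{il}-b_0).$$

*A likely event.* We claim that, with probability at least $0.9$,

$$b_0\ge\tfrac34,\qquad \sum_r\|\zeta_r\|_\infty\le\tfrac12,\qquad |\zeta_{rl}|\ge2\tau,\qquad |\zeta_{rl}\pm\zeta_{rl'}|\ge2\tau \tag{9}$$

for all $r$ and all $l\ne l'$. The first condition fails with probability $o(1)$, by (7).

For the second, let $\tilde\xi_i=\xi_i-\mathbb E\xi_i$. By (7) and the standard estimate for subexponential variables (Vershynin (2018), Section 2.7), there are absolute constants $c_1,c_2>0$ such that

$$\mathbb E\exp(\theta\tilde\xi_i)\le\exp(c_1\theta^2\sigma^2)\qquad\text{for }|\theta|\le c_2/\sigma .$$

Consequently, for $0<\theta\le c_2h/\sigma$,

$$\mathbb E\max_l\Big|\frac1h\sum_iH_{ir}\tilde\xi_{il}\Big|\le\frac{\ln(2g)}\theta+\frac{c_1\theta\sigma^2}h .$$

The choice $\theta=c_2\sqrt{h\ln(2g)}/\sigma$ makes this $O(\sigma\sqrt{\ln(2g)/h})$. Only one column of $H$ has nonzero sum, so $\tilde\xi_0$ enters only one of the vectors $\zeta_r$. Hence

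$$\mathbb E\sum_r\|\zeta_r\|_\infty=O\big(\sigma+\sigma\sqrt{h\ln(2g)}\big)=O(\sigma+\sqrt{c_0}).$$

For small $c_0$ and large $n$, Markov's inequality bounds the failure probability of the second condition by $0.05$.

The remaining conditions involve at most $hg^2$ linear forms. Each has coefficient $\pm4/h$ on one of the independent variables $b_{1l}$, and so has density at most $h/(4\sigma)$. Their total failure probability is at most $\tau d^2/\sigma=o(1)$. This proves the claim.

From now on we use (9) only with the weaker constants $1/2$, $1$, $\tau$ and $\tau$, in that order. In this form it survives rounding to $n$ binary places.

*Selecting one generator of each colour.* Fix $r$, and rank the entries of $\zeta_r$ by decreasing absolute value. Let $s^{rj}$ carry the signs of the first $j$ entries in this ranking, and be zero elsewhere. Let $\beta_{rj}$ be the difference between the $j$th and $(j+1)$th absolute values, the $(g+1)$th being zero. Then

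$$\zeta_r=\sum_{j=1}^g\beta_{rj}s^{rj}.$$

Call the generators indexed by $(r,s^{rj})$ *selected*. Exactly one generator of each colour is selected. Indexing $\beta$ by colours, we have $\beta\ge\tau e$ and $e^t\beta=\sum_r\|\zeta_r\|_\infty\le1\le2b_0$.

Put $\kappa_j=g+(g-1)+\dots+(g-j+1)$, and define two linear functions that do not depend on $b$:

$$\pi_1^tx=e^tAx,\qquad \pi_2^tx=-\sum_{r,s}\kappa_{|s|}L_{rs}(x).$$

Let $F$ be the set of $x\ge0$ for which $x_0=2b_0-e^t\beta$, and $L_{rs}(x)$ equals the corresponding entry of $\beta$ on selected generators and zero on the others.

Exactly one column of each type uses only selected generators. Hence $F$ is the product of $W(\beta)$ and a simplex, possibly a point, formed by the variables on the copies of $e/2$. In particular, $F\ne\varnothing$.

We show that $F$ is the face of $X$ on which $(\pi_1^tx,\pi_2^tx)$ is lexicographically maximal. Points of $F$ satisfy (8). The maximizers of $\pi_1^tx$ over $X$ are therefore exactly the points $x\ge0$ with $Ax=b$.

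Define $\mu^r\in R^g$ by giving the entry of rank $j$ the absolute value $g+1-j$ and the sign it has in $\zeta_r$. Then $s^t\mu^r\le\kappa_{|s|}$, with equality exactly when $s=s^{r,|s|}$. Whenever $x\ge0$ and $Ax=b$, it follows from (8) that

$$\pi_2^tx\le-\sum_r\zeta_r^t\mu^r .$$

Equality holds exactly when only selected generators are used. The vectors $s^{r1},\dots,s^{rg}$ are linearly independent, so this means $x\in F$.

*The objectives.* Extend $\gamma(\lambda)$ to $R^n$ by assigning $\gamma_\alpha(\lambda)$ to each column of type $\alpha$, and zero to the copies of $e/2$. Let $v$ be the indicator vector of the columns of type $\alpha^*$.

We combine $\pi_1$, $\pi_2$ and $\gamma(\lambda)$ with weights that are valid for all $b$, following the argument of Sugishita and Carvalho (2025, Lemma 6). Scale $\pi_1$ and $\pi_2$ to integer vectors. A *circuit* is a nonzero vector of minimal support in the kernel of $(A\ \ I)$, scaled to have coprime integer entries. Cramer's rule gives a bound $\Delta\ge1$, of polynomial size, on the absolute values of these entries. Set

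$$M=3\Delta\big(1+\|\pi_2\|_1+\|\gamma(0)\|_1+\|\gamma(1)\|_1\big),\qquad c(\lambda)=M^2\pi_1+M\pi_2+\gamma(\lambda).$$

The rows of $C$ are $c(0)^t$ and $c(1)^t$.

Let $\lambda\in(0,1)$, and suppose that $x\in X$ does not maximize $(\pi_1,\pi_2,\gamma(\lambda))$ lexicographically. The direction from $x$ to a better point, with slacks included, is a nonnegative combination of sign-compatible circuits. Each of these circuits is a feasible direction at $x$, and one of them improves the triple lexicographically. By integrality and the choice of $M$, that circuit also increases $c(\lambda)^tx$.

The region $X$ is bounded, and all lexicographic maximizers have the same value of $c(\lambda)^tx$. Hence they are exactly the maximizers of $c(\lambda)^tx$.

By Theorem 2.1, $E^P$ is therefore the product of the efficient set of $W(\beta)$ and the simplex factor of $F$. On this set $v^tx=w_{\alpha^*}$. Both assertions now follow from Proposition 5.1. □

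### 5.3. NEAR OPTIMALITY OF THE BOUNDS

The *randomized exponential time hypothesis* states that, for some $c'>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c'\nu})$. Combine the sparsification lemma of Impagliazzo et al. (2001) with the usual reduction to SUBSET SUM. The hypothesis then excludes randomized time $2^{o(\nu)}$ for SUBSET SUM with $\nu$ items of $O(\nu)$ bits each.

THEOREM 5.1. *Consider problems with $k=2$, $m\le n$ and $A\in[1/4,1]^{m\times n}$, in either of the following models with independent capacities.*

(a) *Each $b_i-1$ is Laplace with scale $\sigma$. Here $\sigma=(\ln n)^{-a}$ for a fixed rational $a>1$, or $\sigma=n^{-a}$ for a fixed rational $a\in(0,1/3]$. Put $\Gamma=\sigma^{-2}\ln^2n$.*

(b) *Each $b_i$ is uniform on $[1,2]$. Put $\Gamma=n^{2/3}\ln^{4/3}n$.*

*For all large $n$ there are fixed $A$ and $C$ for which $P$ has $\exp(\Omega(\Gamma/\ln\ln n))$ efficient extreme points with probability at least $0.9$.*

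*Moreover, assume the randomized exponential time hypothesis, and let $b$ be rounded down to $n$ binary places. Then no algorithm solves $Q$ for all fixed $A$, $C$ and $v$, with probability at least $0.8$ over $b$ and its own random choices, in time $\exp(o(\Gamma/\ln\ln n))$ times a polynomial in the input size.*

*Proof.* In model (a), Proposition 5.2 applies directly.

In model (b), put $K=\lfloor(n/\ln n)^{1/3}\rfloor$. Apply Proposition 5.2 with $\sigma=1/K$ and repeat each row $K$ times, leaving $C$ and $v$ unchanged. This gives at most $K^3\ln n\le n$ rows.

A group of repeated rows acts as one row with capacity $1+\xi$, where $\xi$ is the minimum of $K$ independent uniform variables on $[0,1]$. The density of $\xi$ is at most $K$, and $\Pr(\xi>s)\le\exp(-Ks)$ for $s\ge0$. Hence (7) holds. Rounding down commutes with taking the minimum.

In both models $\Lambda=\Theta(\Gamma/\ln\ln n)$, which proves the first assertion.

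Suppose that an algorithm as in the second assertion exists. Given a SUBSET SUM instance with $\nu$ items of $O(\nu)$ bits, choose $n$ so that $\nu\le c\Lambda=O(\nu)$. Then $\ln n=o(\nu)$, so every polynomial in $n$ and $\nu$ is $2^{o(\nu)}$.

Construct $A$, $C$ and $v$. Sample the rounded vector $b$ to within total variation distance $0.01$, which takes polynomial time. Run the algorithm up to its time bound, and accept if it returns a positive optimal value. The answer is correct with probability at least $0.8-0.1-0.01>2/3$, and the total time is $2^{o(\nu)}$. This contradicts the hypothesis. □

## 6. Conclusions

For dense packing problems, independent noise in the capacities simplifies the entire feasible region. In the two models of Theorem 5.1, and under the hypothesis stated there, the logarithm of the best running time for $Q$ lies between the orders $\Gamma/\ln\ln n$ and $\Gamma$, apart from polynomial factors in the time. The lower bound uses two objectives fixed in advance, whereas the upper bound allows arbitrarily many, chosen after the noise. Up to this gap, the number of objectives does not affect the difficulty of the problem.

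For fixed density, the Laplace bound is quasi-polynomial only when $1/\sigma$ is polylogarithmic. The constants are too large to account numerically for experiments with thirty variables. Also, the capacities in Jorge (2005) are drawn from a fixed finite set, while Corollary 4.1(d) treats the continuous analogue. It remains open whether the factor $\ln\ln n$ in Theorem 5.1 can be removed.
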